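# Steering swarms towards flocks and mills: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Carrillo, Kalise, Rossi and Trélat on steering self-propelled planar swarms to flocks and mills by bounded feedback. The potential is radial and $C^2$-bounded, and the two thresholds on the control are unchanged. Above the first, every initial state can be steered to a flock with any prescribed heading, whose profile in general has to depend on that state. Above the second, every flock and every mill can be approached. The proof uses two explicit feedback laws and an explicit change of time, and it quotes only Barbalat's lemma. The method extends to forces that are infinitely repulsive at the origin, under the corresponding thresholds.

## 1. Introduction

Consider $N\ge2$ agents with positions $x_i\in\mathbb R^2$ and velocities $v_i\in\mathbb R^2$, evolving by

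$$
\dot x_i=v_i,\qquad \dot v_i=g(v_i)-F_i(x)+u_i, \tag{1}
$$

where

$$
g(v)=(\alpha-\beta|v|^2)v,\qquad F_i(x)=\frac1N\sum_{j\ne i}\nabla W(x_i-x_j),\qquad W(x)=U(|x|).
$$

Here $\alpha\ge0$ and $\beta>0$. The propulsion $g$ favours the cruise speed $c=\sqrt{\alpha/\beta}$, and $F$ is the interaction force. We write $\|v\|=\max_i|v_i|$ and $\|(x,v)\|=\|x\|+\|v\|$, and controls must obey $\|u(t)\|\le M$. The map $g$ acts on $N$-tuples componentwise, and a vector $w\in\mathbb R^2$ is identified with $(w,\dots,w)$.

The uncontrolled model goes back to [9, 4], and two of its patterns serve as targets.

A *flock* is a translation $X(t)=\bar x+t\bar v$, with $\bar x\in(\mathbb R^2)^N$, $\bar v\in\mathbb R^2$ and $|\bar v|=c$. We allow any profile $\bar x$. The flock is maintained by the constant control $F(\bar x)$, so it is a free solution when $F(\bar x)=0$. It is a *flock ring* if the agents are equally spaced on a circle.

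A *mill* is a free solution of the form $X_i(t)=p+\mathcal R_{\omega t}(x_i^*-p)$, where $\mathcal R_\theta$ is the rotation by $\theta$. The agents may lie at different distances from $p$. We call *rotating ring* the motion at speed $c$ of equally spaced agents around a circle of any radius. It is a *mill ring* when it is a free solution.

Carrillo, Kalise, Rossi and Trélat [2] showed that these patterns can be reached once $M$ exceeds explicit thresholds. Theirs is the only proof we know. It slows the swarm by Jurdjevic–Quinn damping [7], stops it in finite time, and restarts it by local controllability along a heteroclinic orbit. Patterns are then deformed quasi-statically [3], using linearization, the Kalman condition, pole shifting and the stability of slowly varying systems. The construction of mills is outlined there for rings and clusters of rings. The recent stabilization results of [5] concern a different setting, Cucker–Smale dynamics without self-propulsion.

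Our aim is a simpler proof, and it rests on two observations.

- The control bound that suffices to stop the swarm also suffices to damp it directly to any velocity $w$ with $|w|\le c$. A flock is thus reached without stopping and restarting.
- One explicit change of time connects rest to an arbitrary mill, with a control no larger than the interaction force.

All that remains is to follow an explicit curve, which can be done with an exactly linear error equation. No controllability or linearization theorem is needed.

The tools around these observations are known. Energy damping and slow displacement are used in [2], and velocity feedback in a moving frame is familiar in flocking [10]. The tracking law is the computed-torque law of robotics [12], where time is also rescaled to meet actuator bounds [6]. For a ring, our change of time gives the heteroclinic orbit of [2].

Section 2 states the results, and Section 3 gives an example that settles the order of their quantifiers. Section 4 contains the whole proof of the main theorem and is independent of Section 3. Section 5 treats singular forces.

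## 2. Main results

We say that the system *can be steered to* a curve $X$ if some feedback produces a solution with $\|u(t)\|\le M$ for all $t$ and

$$
\|(x(t)-X(t),\,v(t)-\dot X(t))\|\longrightarrow0\qquad(t\to+\infty).
$$

The solution then enters every neighbourhood of the target and stays there. As in [2], feedbacks may switch and depend on time, and their parameters may depend on the initial state.

### 2.1. First main result: bounded interactions

We assume:

**(U₁)** $W$ is $C^2$, $U'(0)=0$, $U'(r)\to0$ as $r\to+\infty$, and $U,U',U''$ are bounded on $[0,+\infty)$.

Then $F$ is bounded and globally Lipschitz. Set

$$
M_{\alpha,\beta}=\max_{|v|\le c}|g(v)|=\sqrt{\frac{4\alpha^3}{27\beta}},\qquad M_F=\sup_{r>0}|U'(r)|,
$$

so that $\|F\|\le M_F$. The following is [2, Theorem 1].

**Theorem 1.** *Assume* (U₁) *and fix any initial state.*

1. *Let $M>M_{\alpha,\beta}$. For every $\bar v$ with $|\bar v|=c$ and every $\varepsilon>0$, there is $\bar x$ with $\|F(\bar x)\|\le\varepsilon$ such that the system can be steered to the flock $\bar x+t\bar v$.*
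2. *Let $M>\max(M_{\alpha,\beta},M_F)$. The system can be steered to any flock, flock ring, mill or mill ring. It can also be brought, in finite time, into any neighbourhood of any state of any rotating ring.*

**Remark 1 (Order of the quantifiers).** In the first statement, $\bar x$ depends on the initial state and is an approximate equilibrium. This is also what the proof in [2] produces, although the statement there mentions $\bar x$ before the initial state. Proposition 1 shows that the theorem becomes false if $\bar x$ must be independent of the initial state, or must satisfy $F(\bar x)=0$.

The control switches only once, and the proof has three steps.

**Step 1: Damping.** A first feedback makes $v\to w$ and $F(x)\to0$. We take $w=\bar v$ for a flock and $w=0$ for a mill.

**Step 2: Tracking.** A second feedback follows any curve of bounded speed that starts near the current state and leaves a margin in the control bound.

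**Step 3: Reaching flocks and mills.** For each target, such a curve is given by a formula.

### 2.2. Second main result: unbounded interactions

We now assume instead:

**(U₂)** $U$ is $C^2$ on $(0,+\infty)$, $U'(r)\to-\infty$ as $r\to0$, $U'(r)\to0$ as $r\to+\infty$, and $U,U',U''$ are bounded on $[R,+\infty)$ for each $R>0$.

Given $\bar R>0$, set

$$
d=2\bar R\sin(\pi/N),\qquad \tilde M_F=\sup_{r>0}U'(r),\qquad \tilde M_N=\sup_{r>d}|U'(r)|.
$$

**Theorem 2.** *Assume* (U₂) *and fix an initial state with distinct positions. The following can be achieved without collisions.*

1. *If $M>M_{\alpha,\beta}$, the first statement of Theorem 1 holds.*
2. *If $M>\max(M_{\alpha,\beta}+\tilde M_F,\tilde M_N)$, the system can be steered to any flock whose mutual distances exceed $d$. This includes every flock ring of radius greater than $\bar R$.*
3. *If $M>\max\big(M_{\alpha,\beta}+\tilde M_F,\ \tilde M_N+\frac{\alpha}{\beta\bar R}\big)$, the system can be steered to any rotating ring of radius greater than $\bar R$.*

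This recovers [2, Theorem 2], with one correction. The first statement is worded there for any flock, which Proposition 1 rules out.

## 3. Potential barriers and reachable flocks

**Proposition 1.** *Let $N=2$, and fix $\alpha\ge0$ and $\beta,M>0$. There are a potential satisfying* (U₁) *and two initial states such that no flock can be approached from both. From the second state, no flock with $F(\bar x)=0$ can be approached. There is also a potential satisfying* (U₂) *with a free flock that cannot be approached from that state.*

*Proof.* Put $r=|x_1-x_2|$ and $E=\frac12(|v_1|^2+|v_2|^2+U(r))$. For any potential and any admissible control, (1) gives, when $r\ge1$,

$$
\dot E+|\ddot r+U'(r)|\le|v_1-v_2|^2+\sum_{i=1}^2\big(v_i\cdot g(v_i)+M|v_i|+|g(v_i)|+M\big)\le A.
$$

Here $A>0$ depends only on $\alpha,\beta,M$, because the terms $-\beta|v_i|^4$ dominate. Thus $E\pm\dot r$ is nonincreasing wherever $r\ge1$ and $U'(r)=\pm A$.

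Choose a smooth $U$ that vanishes on $[0,1]$ and satisfies $|U'|\le A$ and

$$
U'=A\ \text{ on }[2,L+2],\qquad U'=-A\ \text{ on }[L+3,2L+3].
$$

Require also that $U'<0$ on $[L+3,+\infty)$, with $U'(r)=-e^{-r}$ for large $r$. For agents starting at rest, the inequality $\frac{d}{dt}|v_i|\le\alpha|v_i|-\beta|v_i|^3+A+M$ bounds the speeds by a constant $B$ independent of $L$. Climbing either ramp in full would then require $AL/2\le B^2+4B$, which fails for large $L$.

So a pair at rest at distance $1$ keeps $r<L+2$. A pair at rest at distance $2L+4$ keeps $r>L+3$, and $U'$ has no zero in $[L+3,+\infty)$. This proves the first two claims. Finally, modify $U$ on $(0,\frac12)$ so that (U₂) holds. The second pair is unaffected, and it cannot approach a free flock with $r=1$. ∎

## 4. Proof of Theorem 1

### 4.1. Proof of Step 1

We use Barbalat's lemma [8, Lemma 8.2]: if $f$ is uniformly continuous on $[0,+\infty)$ and $\int_0^tf$ has a finite limit as $t\to+\infty$, then $f(t)\to0$. We write $a_+=\max(a,0)$.

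**Lemma 1.** *Let $\kappa=M-M_{\alpha,\beta}>0$ and $|w|\le c$. The feedback*

$$
u_i=-(\alpha-\beta|v_i|^2)_+\,v_i-\kappa\,\frac{v_i-w}{1+|v_i-w|} \tag{2}
$$

*satisfies $\|u\|\le M$, and along every solution $v\to w$ and $F(x)\to0$.*

*Proof.* The two terms of (2) have norms at most $M_{\alpha,\beta}$ and $\kappa$. The closed loop is

$$
\dot v_i=-D(v_i)-F_i(x),\qquad D(v)=(\beta|v|^2-\alpha)_+\,v+\kappa\,\frac{v-w}{1+|v-w|}, \tag{3}
$$

where $D$ is locally Lipschitz and $D(w)=0$. The first term of $D$ vanishes unless $|v|>c\ge|w|$, and in that case $v\cdot(v-w)\ge0$. Since $\sum_iF_i=0$, the energy

$$
V=\frac12\sum_i|v_i-w|^2+\frac1N\sum_{i<j}W(x_i-x_j)
$$

therefore satisfies

$$
\dot V=-\sum_iD(v_i)\cdot(v_i-w)\le-\kappa\sum_i\frac{|v_i-w|^2}{1+|v_i-w|}. \tag{4}
$$

As $W$ is bounded below, $v$ is bounded, the solution is global, and $v-w\in L^2(0,+\infty)$. By (3), $\dot v$ is bounded. So $x$ and $v$ are Lipschitz in time, and by (3) again so is $\dot v$. Barbalat's lemma applied to $|v_i-w|^2$ gives $v\to w$. Applied next to $\dot v$, it gives $\dot v\to0$. Hence $F(x)=-\dot v-D(v)\to0$. ∎

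### 4.2. Proof of Step 2

A $C^2$ curve $y$ in $(\mathbb R^2)^N$ is a trajectory of (1) for the control

$$
\mathcal C[y]=\ddot y-g(\dot y)+F(y).
$$

**Lemma 2.** *Given $B,\eta>0$, there is $\delta\in(0,1]$ with the following property. Suppose that $\|\dot y\|\le B$ and $\|\mathcal C[y]\|\le M-\eta$ on $[0,+\infty)$, and that the initial state is within $\delta$ of $(y(0),\dot y(0))$. Then the feedback*

$$
u=\ddot y-g(v)+F(x)-2(v-\dot y)-(x-y) \tag{5}
$$

*gives $\|u\|\le M$ and $\|(x-y,v-\dot y)\|\le2\delta e^{-t/2}$ for all $t\ge0$.*

*Proof.* The error $z=x-y$ solves $\ddot z+2\dot z+z=0$, so $z(t)=e^{-t}\big(z(0)+t(z(0)+\dot z(0))\big)$. Hence

$$
\|(z,\dot z)\|\le(1+2t)e^{-t}\delta\le2\delta e^{-t/2}.
$$

The map $F$ is Lipschitz, and $g$ is Lipschitz on the disc of radius $B+2$. Thus $\|u-\mathcal C[y]\|\le K\delta$, with $K$ depending only on $B,\alpha,\beta,U$. Take $\delta=\min(1,\eta/K)$. ∎

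### 4.3. Proof of Step 3

**Step 3.1: Reaching a flock with prescribed velocity.** We may assume $\varepsilon\le M/2$. Take $\delta$ from Lemma 2 with $B=c+1$ and $\eta=M/2$. Apply (2) with $w=\bar v$ until a time $t_0$ at which $\|v-\bar v\|\le\delta$ and $\|F(x)\|\le\varepsilon$. From then on, track

$$
y(t)=\bar x+t\bar v,\qquad \bar x=x(t_0)-t_0\bar v.
$$

Lemma 2 applies because $\mathcal C[y]=F(\bar x)=F(x(t_0))$. This proves the first statement.

**Step 3.2: Reaching any flock.** Assume now that also $M>M_F$. The following preparation serves for every target $X$. Take $\delta$ from Lemma 2 with $B=1+\sup\|\dot X\|$ and $\eta=(M-M_F)/2$. Apply (2) until $\|v-w\|\le\delta/2$, and take that instant as the origin of time. Choose a smooth path $\gamma$ with $\gamma(0)=x(0)$ and $\gamma\equiv X(0)$ on $[1,+\infty)$.

If $X$ is a flock with velocity $\bar v$, take $w=\bar v$ and

$$
y(t)=\gamma(t/T)+t\bar v. \tag{6}
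$$

Then $y(0)=x(0)$. Uniformly in $t$, we have $\dot y=\bar v+O(1/T)$ and $\mathcal C[y]=F(y)+O(1/T)$. Since $\|F\|\le M-2\eta$, Lemma 2 applies for large $T$. As $y=X$ for $t\ge T$, the system is steered to $X$.

**Step 3.3: Reaching any mill.** The potential energy is constant along a mill, and so is the kinetic energy. Hence $\sum_ig(\dot X_i)\cdot\dot X_i=0$. If $\alpha=0$, this forces $\dot X=0$, and the mill is a flock. So let $\alpha>0$, and define

$$
\tau(t)=\frac1\alpha\operatorname{arsinh}\frac{e^{\alpha t}}2,\qquad s(t)=\dot\tau(t)=(1+4e^{-2\alpha t})^{-1/2}\in(0,1).
$$

Then $\dot s=\alpha s(1-s^2)$. At $-\infty$ we have $\tau,s,\dot s\to0$, and at $+\infty$ we have $\tau(t)-t\to0$ and $s\to1$.

**Lemma 3.** *For any $C^2$ curve $X$, the curve $Y=X\circ\tau$ satisfies*

$$
\mathcal C[Y]=s^2\ddot X-s^3g(\dot X)+F(X), \tag{7}
$$

*where $X,\dot X,\ddot X$ are evaluated at $\tau(t)$. If $X$ is a mill, then $\|\mathcal C[Y]\|\le\|F(Y)\|$.*

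*Proof.* We have

$$
\ddot Y=s^2\ddot X+\dot s\dot X,\qquad g(\dot Y)=g(s\dot X)=s^3g(\dot X)+\alpha s(1-s^2)\dot X.
$$

The last terms are equal, and subtraction gives (7). For a mill, $F_i(X)=g(\dot X_i)-\ddot X_i$, so

$$
\mathcal C[Y]_i=(1-s^3)\,g(\dot X_i)-(1-s^2)\,\ddot X_i.
$$

The vector $g(\dot X_i)$ is tangential and $\ddot X_i$ is radial. Both coefficients lie in $[0,1]$, so Pythagoras' theorem gives $|\mathcal C[Y]_i|\le|F_i(X)|$. ∎

Prepare as in Step 3.2 with $w=0$, and set

$$
y(t)=\gamma(t/T)+Y(t-2T)-X(0). \tag{8}
$$

At $-\infty$, $(Y,\dot Y,\ddot Y)$ tends to $(X(0),0,0)$. So $y(t)-\gamma(t/T)$, $\dot y$ and $\ddot y$ tend to zero uniformly on $[0,T]$ as $T\to+\infty$. On that interval $\mathcal C[y]=F(y)+o(1)$, and the initial error is at most $\delta/2+o(1)$. For $t\ge T$ we have $y(t)=Y(t-2T)$, so $\|\dot y\|\le B$, and $\|\mathcal C[y]\|\le M_F$ by Lemma 3.

Lemma 2 therefore applies for large $T$. Choose $T$ to be a multiple of a period of $X$. Then $(y-X,\dot y-\dot X)\to0$ at $+\infty$, and the system is steered to $X$.

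**Step 3.4: Rings of arbitrary radius.** Let $(x^*,v^*)$ be a state with $|v_i^*|=c$ for all $i$. If $\alpha=0$, it is a flock. Otherwise, use (8) with $X(t)=x^*+(t-L)v^*$, where $L>0$. By (7), $\mathcal C[Y]=F(Y)$, so Lemma 2 again applies for large $T$. At time $2T+L$, the state is within $2e^{-L/2}$ of

$$
\big(x^*+(\tau(L)-L)v^*,\ s(L)v^*\big),
$$

which tends to $(x^*,v^*)$ as $L\to+\infty$. Theorem 1 is proved. ∎

## 5. Proof of Theorem 2

Write $r_{ij}=|x_i-x_j|$. Under (U₂), Lemma 2 holds for curves whose mutual distances stay above some $d_0>0$, with $\delta$ depending also on $d_0$. Indeed, if $\delta\le d_0/8$, mutual distances are at least $d_0/2$ on the segment from $y$ to $x$, and there the Hessian of $W$ is bounded.

We also use the classical virial identity. For any set $I$ of agents and any $m\in\mathbb R^2$, pairing $(i,j)$ with $(j,i)$ gives

$$
\sum_{i\in I}(x_i-m)\cdot\sum_{j\in I\setminus\{i\}}\nabla W(x_i-x_j)=\sum_{i,j\in I,\ i<j}r_{ij}U'(r_{ij}). \tag{9}
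$$

### 5.1. Proof of the first statement

Assumption (U₂) allows $U(0^+)$ to be finite, so bounded energy alone does not prevent collisions. We avoid them by a volume argument, in the spirit of [11, 1].

**Lemma 4.** *Assume* (U₂), *$M>M_{\alpha,\beta}$ and $|w|\le c$. From any collision-free state, a short admissible motion followed by* (2) *gives a global solution with $\inf_t r_{ij}(t)>0$ for all $i\ne j$, $v\to w$ and $F(x)\to0$.*

*Proof. Absence of collisions.* Since $U$ is bounded below, (4) bounds $v$ up to the maximal existence time $t^*$ of (3), locally uniformly in the initial state. If $t^*<+\infty$, some pair satisfies $r_{ij}(t)\le C(t^*-t)$. Then $h=\sum_{i<j}r_{ij}^{-1}$ has infinite integral over $[0,t^*)$.

Fix $T>0$ and a compact set $S$ of collision-free states. Solutions starting in $S$ stay in a ball $Q$ until time $\min(T,t^*)$. The divergence of the closed-loop field is $-\sum_i\operatorname{div}D(v_i)$, which is essentially bounded on $Q$. Liouville's volume estimate, valid for locally Lipschitz fields by mollification, yields

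$$
\int_S\int_0^{\min(T,t^*)}h(x(t))\,dt\,dx(0)\,dv(0)\le Te^{CT}\int_Qh\,dx\,dv.
$$

The right side is finite, because $1/|x|$ is locally integrable in the plane. So $t^*=+\infty$ for almost every initial state.

Such a state can always be reached. Add $t^2a+t^3b$ to the free solution on a short time interval, with $a,b\in(\mathbb R^2)^N$ small. These curves require small controls, (5) follows them exactly, and their final states fill an open set.

*Uniform separation.* Along a global solution, $v-w\in L^2$ by (4). Suppose, after relabelling, that $r_{12}(t_n)\to0$ with $t_n\to+\infty$. Pass to a subsequence along which every $r_{1j}(t_n)$ has a limit in $[0,+\infty]$. Let $I$ be the set of indices $j$, including $1$, for which this limit is zero.

By the Cauchy–Schwarz inequality, distances vary by $o(1)$ on $J_n=[t_n,t_n+1]$. On $J_n$, the group $I$ thus has diameter $o(1)$ and stays away from the other agents. Let $m$ be its barycentre, and put $q_i=x_i-m$ and $\rho^2=\sum_{i\in I}|q_i|^2$. Since $\dot\rho^2\le\sum_{i\in I}|\dot q_i|^2$, equations (3) and (9) give

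$$
\rho\ddot\rho\ge\sum_{i\in I}q_i\cdot\dot v_i\ge-\frac1N\sum_{i,j\in I,\ i<j}r_{ij}U'(r_{ij})-C\rho\qquad\text{on }J_n.
$$

The distances in the last sum add up to at least $\rho$, and $U'(r_{ij})\to-\infty$ uniformly. Hence $\ddot\rho\ge1$ on $J_n$ for large $n$. This contradicts $\sup_{J_n}\rho\to0$.

All distances are therefore bounded below. Thus $F(x(t))$ is bounded and Lipschitz in time, and the proof of Lemma 1 applies. ∎

Step 3.1 now proves the first statement.

### 5.2. Proof of the second and third statements

**Step 1: Spreading the agents.** Following [2], we spend part of the control on making the potential repulsive. Note that $\tilde M_F\ge0$. Choose $\mu$ with $\tilde M_F<\mu<M-M_{\alpha,\beta}$, and then $\ell>d$ with $|U'|\le\mu$ on $[\ell,+\infty)$. Let $\phi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\ell]$ and to $0$ on $[\ell+1,+\infty)$. Define $\tilde U$ by

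$$
\tilde U'=\phi\,(U'-\mu)\le0,
$$

and let $\tilde F$ be its force. Then $\tilde U$ satisfies (U₂), and $|U'-\tilde U'|=|(1-\phi)U'+\phi\mu|\le\mu$.

Apply $u=F-\tilde F+\tilde u$, where $\tilde u$ is given by Lemma 4 for the potential $\tilde U$ and the bound $M-\mu$. Then $\|u\|\le M$, $v\to w$ and $\tilde F\to0$, and distances are bounded below.

Join two agents when $r_{ij}\le\ell+1$. Apply (9) for $\tilde U$ to a connected component of this graph, with $m$ one of its positions. The component has diameter at most $N(\ell+1)$ and feels no force from outside. All terms on the right of (9) have the same sign, so for every pair

$$
r_{ij}|\tilde U'(r_{ij})|\le N^3(\ell+1)\|\tilde F\|\longrightarrow0.
$$

On $(0,\ell]$ we have $|\tilde U'|\ge\mu-\tilde M_F>0$. Hence, for all large times, $x$ lies in

$$
\Lambda=\{x:\ r_{ij}>d\text{ for all }i\ne j\}.
$$

**Step 2: Reaching the target.** The open set $\Lambda$ is path-connected. Indeed, two of its points can be joined by a collision-free path, since collisions form finitely many subspaces of codimension two. A large dilate of this path lies in $\Lambda$, and dilations join its ends to the original points within $\Lambda$.

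We can thus choose $\gamma$ in Step 3.2 with values in $\Lambda$. For large $T$, the curves (6) and (8) stay in $\Lambda$, where $\|F\|\le\tilde M_N$. Step 3.2, with $\tilde M_N$ in place of $M_F$, proves the second statement.

If $\alpha=0$, a rotating ring is a flock. If $\alpha>0$, a rotating ring of radius $R>\bar R$ has $g(\dot X)=0$ and $\|\ddot X\|=c^2/R$, so (7) gives

$$
\|\mathcal C[Y]\|\le\tilde M_N+\frac{\alpha}{\beta\bar R}<M.
$$

Step 3.3, with this bound in place of $M_F$, proves the third statement. ∎

## 6. Concluding remarks

The two thresholds in Theorem 1 have separate roles. The constant $M_{\alpha,\beta}$ pays for cancelling the propulsion below cruise speed in (2). The constant $M_F$ pays for rearranging the agents slowly, and by Lemma 3 it also covers setting any mill in motion.

The construction acts on every agent and makes no attempt to minimize the transfer time. We have not considered the sparse and mean-field variants discussed in [2].
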